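# Random Gelfand widths do not depend on the source of randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for every pair of norms on $\mathbb R^n$, the kernel of a matrix with $k$ independent isotropic log-concave rows gives asymptotically the same Gelfand width as a Haar distributed subspace. This holds as soon as $k\gg \ln n\,(\ln\ln n)^2$, and that condition is optimal. Kernels of dimension $o(n)$ are included. Kernels of fixed dimension converge to the Haar measure in total variation. Consequently, all isotropic log-concave measurements have asymptotically the same worst-case error in the approximate reconstruction problem.

Keywords: Approximate reconstruction, diameter of a section, Gelfand widths, log-concave measures, random kernels, universality.

## 1 Introduction

Convex geometry and statistics both use random subspaces, but they draw them differently. A geometer takes the Haar measure on the Grassmannian. A statistician is given independent vectors $X_1,\dots,X_k$ with some law $\mu$, and has to work with the kernel of the matrix $\Gamma$ whose rows they are.

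Let $T\subset\mathbb R^n$ be a symmetric convex body and let $\|\cdot\|$ be a norm. For a subspace $E$ put
$$\operatorname{rad}E=\sup\{\|t\| : t\in T\cap E\}.$$
The *random Gelfand width* $cr_k$ is a median of $\operatorname{rad}E$ when $E$ is Haar distributed of codimension $k$. The worst-case error of reconstructing a point of $T$ from $k$ measurements is determined by $\operatorname{rad}\ker\Gamma$.

For the Euclidean norm and subgaussian $\mu$, Gordon, Litvak, Mendelson and Pajor [GLMP] bound both quantities by the same localized Gaussian average. They observe that the two problems differ only in the source of randomness. We ask whether that difference affects the answer. Below, isotropic means centered with identity covariance.

**Theorem A** *For every $\varepsilon\in(0,1/2)$ there is $C(\varepsilon)$ with the following property. Let $\mu$ be isotropic and log-concave on $\mathbb R^n$, and let*
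$$C(\varepsilon)\ln n\,(\ln\ln n)^2\le k\le n-C(\varepsilon),\qquad l=\lfloor\varepsilon\min(k,n-k)\rfloor .$$
*Then for every $T$ and every norm $\|\cdot\|$, with probability at least $1-\varepsilon$,*
$$(1-\varepsilon)\,cr_{k+l}\le\operatorname{rad}\ker\Gamma\le(1+\varepsilon)\,cr_{k-l}.$$
*The order $\ln n\,(\ln\ln n)^2$ cannot be lowered, even for product measures and the Euclidean norm.*

When $n-k$ is bounded, $\operatorname{rad}E$ need not concentrate. In that case we compare the laws of the subspaces themselves.

**Theorem B** *Fix $d\ge1$ and let $k=n-d$. The total variation distance between the law of $\ker\Gamma$ and the Haar measure tends to $0$ as $n\to\infty$, uniformly over isotropic log-concave $\mu$.*

Earlier results on $\operatorname{rad}\ker\Gamma$ for general bodies and non-Gaussian rows are upper bounds with unspecified constants. See [MePT] for subgaussian rows, [Me] for more general rows, and [RH] for log-concave rows. Such "low $M^*$-estimates" can be far from $cr_k$ itself; see [GLTV], and also [Mo] for Haar sections of low dimension.

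Universality was proved for basis pursuit in [BLM]. For matrices with independent entries, Oymak and Tropp [OT] proved it for a general class of problems. Their two-sided statements concern convex sets and have an error $o(n)$ in the number of rows. Computing $\operatorname{rad}E$ is a non-convex problem, and an error $o(n)$ loses both ends of the range of $k$. For $d=1$ and independent entries, Nguyen and Vu [NV] showed that coordinates and linear functionals of the normal vector are asymptotically Gaussian.

In Sections 3 and 4 we show that approximate zeros of $\Gamma$ on an arbitrary set behave as in the Gaussian case. Section 5 turns approximate zeros into exact ones. Section 6 treats kernels of dimension $o(n)$ by a different method and proves Theorem B. Theorem A is proved in Section 7. We do not obtain an explicit $C(\varepsilon)$ or a rate in Theorem B.

## 2 Preliminaries and Notation

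We assume $n\ge16$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $z^*$ is the non-increasing rearrangement of $(|z_i|)$. We write $G$ for a standard Gaussian vector, $h_V(x)=\sup_{t\in V}\langle t,x\rangle$ and $\ell_*(V)=\mathbb Eh_V(G)$. A set $V$ is *$(M,k)$-small* if $V\subset MB_2^n$ and $\ell_*(V)\le M\sqrt k$.

The vectors $X,X_1,X_2,\dots$ are independent with a common isotropic log-concave law. The matrix with rows $X_1,\dots,X_k$ is $\Gamma=\Gamma_k$, and $\mathbf G=\mathbf G_k$ is its Gaussian version. Constants $c,C$ are absolute unless a dependence is shown.

The Kannan–Lovász–Simonovits conjecture was recently proved (see [BKL], the work of Song and Zhang discussed there, and [BK]). It states that
$$\operatorname{Var}f(X)\le C_0^2\,\mathbb E|\nabla f(X)|^2\tag{1}$$
with an absolute constant $C_0$. Hence a $1$-Lipschitz function of $X$, or of $\Gamma$, has bounded variance and exponential tails.

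If $f(X_1,\dots,X_k)$ is $|y_i|$-Lipschitz in $X_i$, Bernstein's inequality for martingales gives
$$\mathbb P\big(|f-\mathbb Ef|>C(|y|\sqrt u+\|y\|_\infty u)\big)\le2e^{-u}.\tag{2}$$
Put $\Lambda_j=\ln(ek/j)$. For $t\in B_2^n$ and $u\ge1$, a union bound over subsets and signs yields
$$\mathbb P\Big(\exists j\ge s:\ \sum_{i\le j}(\Gamma t)^*_i>Cuj\Lambda_j\Big)\le e^{-us\Lambda_s}.\tag{3}$$

We use the inequalities of Sudakov and Chevet, symmetrization and contraction. We also use Gordon's inequalities [Go1, Go2]: for $U\subset S^{n-1}$ and $V\subset B_2^n$,
$$\mathbb E\inf_{t\in U}|\mathbf G_kt|\ge\sqrt k-1-\ell_*(U),\qquad \mathbb E\min_{|y|=1}h_V(\mathbf G_k^Ty)\ge\ell_*(V)-\sqrt k.\tag{4}$$

**Lemma 2.1** *Given $M\ge1$ and $\delta>0$ there is $H$ with the following property. Let $V_j$, $j\le e^{Mk}$, be subsets of an $(M,k)$-small set $V$. Then each $V_j$ is a union of "cells" $S$ of diameter at most $\delta$, with at most $e^{Hk}$ cells in all, such that for any points $c_S\in S$ the function*
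$$\Psi(x)=\max_S|h_{S-c_S}(x)-\ell_*(S)|$$
*satisfies $\mathbb E\Psi(G)\le\delta\sqrt k$.*

**Proof:** The majorizing measure theorem [Ta] gives partitions $\mathcal A_i$ of $V$ with $|\mathcal A_i|\le2^{2^i}$ and $\sum_i2^{i/2}\operatorname{diam}A_i(t)\le CM\sqrt k$ for every $t$. Consider the first $N$ indices $i$ with $2^i\ge k$. For each $t$, one of them satisfies $2^{i/2}\operatorname{diam}A_i(t)\le CM\sqrt k/N$. Take as cells the non-empty intersections of these sets with the $V_j$.

There are at most $e^{(1+M)2^i}$ cells of level $i$. Gaussian concentration and a union bound give $\mathbb E\Psi(G)\le CM^{3/2}\sqrt k/N$. Choose $N$ large. $\square$

## 3 Norm estimates on sums of log-concave vectors

Let $\kappa_r$ be the $r$-th cumulant tensor of $X$. Splitting its indices into two non-empty groups turns it into a matrix. Let $[\kappa_r]$ be the largest operator norm of these matrices. Note that $|\kappa_r|\le\sqrt n\,[\kappa_r]$.

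We use the Appell tensors $P_r$, which also appear in [BK]. With $\Lambda(a)=\ln\mathbb Ee^{\langle a,X\rangle}$, they are defined by
$$e^{\langle a,x\rangle-\Lambda(a)}=\sum_r\langle P_r(x),a^{\otimes r}\rangle/r!.$$

**Lemma 3.1** *We have $[\kappa_r]\le C^rr!$. Moreover, if $f$ is smooth with bounded derivatives, then*
$$\Big|\mathbb E\langle X,e_i\rangle f(X)-\sum_{j=1}^r\frac1{j!}\kappa_{j+1}\big(e_i,\mathbb E\nabla^jf(X)\big)\Big|\le C_0^{r+1}\sup|\nabla^{r+1}f|.\tag{5}$$

**Proof:** For $r\ge1$ and a symmetric tensor $S$, we have $\mathbb EP_r(X)=0$ and $\partial_i\langle P_r,S\rangle=r\langle P_{r-1},S(e_i)\rangle$. Iterating (1) gives $\|\langle P_r(X),S\rangle\|_{L_2}\le C_0^rr!|S|$. Thus $B_{pq}=\mathbb E\,P_p\otimes P_q/(p!q!)$ has operator norm at most $C_0^{p+q}$. Now
$$\sum_{p,q\ge1}\frac{\kappa_{p+q}(a^{\otimes p},b^{\otimes q})}{p!q!}=\Lambda(a+b)-\Lambda(a)-\Lambda(b)=\ln\Big(1+\sum_{p,q\ge1}B_{pq}(a^{\otimes p},b^{\otimes q})\Big).$$
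Expand the logarithm. On symmetric tensors, $\kappa_{p+q}/(p!q!)$ is then a combination of at most $2^{p+q}$ tensor products of the $B$'s, with coefficients of modulus at most $1$. This proves the first claim.

Put $f_r=\sum_{j\le r}\langle\mathbb E\nabla^jf(X),P_j\rangle/j!$. All derivatives of $f-f_r$ of order $0,\dots,r$ have mean zero. So (1) bounds $\|f-f_r\|_{L_2}$ by the right side of (5). It remains to use $\mathbb E\,X\otimes P_j(X)=\kappa_{j+1}$. $\square$

Let $H_j$ be the Hermite tensors, that is, the Appell tensors of $G$. Define
$$D_q=\{\kappa_r(\,\cdot\,,a_2,\dots,a_r):\ 3\le r\le q,\ a_i\in B_2^n\}\subset\mathbb R^n .$$

**Lemma 3.2** *(i) $\mathbb E\|\kappa_{j+2}(\cdot,\cdot,H_j(G))\|_{op}\le C^j(j+\ln n)^{j/2}[\kappa_{j+2}]$ for $j\ge1$.*

*(ii) $D_q\subset C(q)B_2^n$ and $\ell_*(D_q)\le C(q)\sqrt{\ln n}$.*

**Proof:** (i) By Wick's formula, the expected trace of the $2p$-th power of this matrix is a sum of at most $(2pj)^{pj}$ contractions of $2p$ copies of $\kappa=\kappa_{j+2}$. The copies lie on a cycle, and none is contracted with itself. Number them along the cycle.

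Every copy except the first and the last is joined both to an earlier and to a later one. It therefore acts as an operator of norm at most $[\kappa]$, as in the graph estimates of [MiS]. Each contraction is thus at most $|\kappa|^2[\kappa]^{2p-2}\le n[\kappa]^{2p}$. Take $p=\lceil\ln n/j\rceil$.

(ii) View $\kappa_r(G,\cdot)$ as an $n\times n^{r-2}$ Gaussian matrix series. Both of its variance parameters are at most $[\kappa_r]^2$. The noncommutative Khintchine inequality [Tr, Theorem 4.1.1] bounds its expected norm by $C[\kappa_r]\sqrt{r\ln n}$. $\square$

The next result is a central limit theorem that holds in every norm.

**Proposition 3.3** *Let $y\in\mathbb R^k$ and $\eta=\|y\|_\infty\le c/\sqrt{\ln n}$. If $\Psi$ is $1$-Lipschitz with respect to a seminorm $\|\cdot\|$, then*
$$\big|\mathbb E\Psi(\Gamma^Ty+G)-\mathbb E\Psi\big(\sqrt{1+|y|^2}\,G\big)\big|\le C|y|^2\eta\sqrt{\ln n}\ \mathbb E\|G\|.$$

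**Proof:** Put $\Phi(x)=\mathbb E\Psi(x+G)$, $Z_s=\sqrt s\,\Gamma^Ty+\sqrt{1-s}\,|y|G'$ and $r=\lceil\ln n\rceil+1$. Differentiate $\mathbb E\Phi(Z_s)$ and apply (5) to each row. The terms with $j=1$ cancel the Gaussian contribution, so
$$\Big|\frac d{ds}\mathbb E\Phi(Z_s)\Big|\le|y|^2\sum_{j=2}^r\frac{\eta^{j-1}}{j!}\sup|\langle\kappa_{j+1},\nabla^{j+1}\Phi\rangle|+|y|^2\eta^rC_0^{r+1}\sum_{i\le n}\sup|\nabla^{r+1}\partial_i\Phi|.$$

Write $G=(G_1+G_2)/\sqrt2$. Gaussian integration by parts gives
$$\nabla^{j+1}\Phi(x)=2^{j/2}\,\mathbb E\,\nabla\Psi(x+G)\otimes G_1\otimes H_{j-1}(G_2).$$
With $A=\kappa_{j+1}(\cdot,\cdot,H_{j-1}(G_2))$, it follows that
$$|\langle\kappa_{j+1},\nabla^{j+1}\Phi\rangle|\le2^{j/2}\mathbb E\|AG_1\|\le2^{j/2}\,\mathbb E\|A\|_{op}\,\mathbb E\|G\|.$$
By Lemmas 3.1 and 3.2, the first term is at most $|y|^2\sum_{j\ge2}(C\eta\sqrt{\ln n})^{j-1}\mathbb E\|G\|$.

Bessel's inequality gives $|\nabla^{r+1}\partial_i\Phi|\le\sqrt{(r+1)!}\,\|e_i\|$, and $\|e_i\|\le2\mathbb E\|G\|$. So the second term is at most $n|y|^2(C\eta\sqrt{\ln n})^r\mathbb E\|G\|$. Since $r-1\ge\ln n$, both terms have the required size when $c$ is small. $\square$

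**Corollary 3.4** *If $m\ge m_0=\lceil C\ln n\rceil$, then for every bounded $V$ and all signs,*
$$\tfrac12\sqrt m\,\ell_*(V)\le\mathbb Eh_V\Big(\sum_{i\le m}\pm X_i\Big)\le2\sqrt m\,\ell_*(V).$$
*If $k\ge m_0$ and $V$ is $(M,k)$-small, then $\mathbb E\sup_{t\in V}\|\Gamma t\|_1\le CMk$.*

**Proof:** For the first claim we may assume $0\in V$. Apply Proposition 3.3 to $\Psi=h_V$, the seminorm $h_{V-V}$, and $y_i=\pm20/\sqrt m$. Removing $G$ changes the expectation by at most $2\ell_*(V)$. The second claim follows from the first, (2), and a union bound over $2^k$ signs. $\square$

## 4 Approximate zeros

For a set $U$ put $\sigma(\Gamma,U)=\mathbb E\inf_{t\in U}|\Gamma t|$. Given $R\ge1$, let $\bar z$ be $z$ with its coordinates clipped to $[-R,R]$, and let $N_R(z)=|\bar z|$. The function $N_R$ is subadditive, and $N_R(z)^2\le R\|z\|_1$. Define
$$\mathcal Z(M,\eta,\theta)=\{z\in\mathbb R^k:\ z_j^*\le M\Lambda_j\text{ for }j\le\eta k,\quad z_j^*\le\theta\text{ for }j>\eta k\}.$$

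**Lemma 4.1** *Let $U\subset3B_2^n$.*

*(i) Suppose that $U$ is finite and ordered. Let $\hat t$ be the first minimizer of $N_R(\Gamma t)$ and let $z=\Gamma\hat t$. Then $\mathbb E|z-\bar z|\le Ce^{-cR}\sqrt k$. In particular,*
$$0\le\sigma(\Gamma,U)-\mathbb E\min_UN_R(\Gamma t)\le Ce^{-cR}\sqrt k .$$

*(ii) Let $\varepsilon,\eta,\theta\in(0,1)$. If $\sigma(\Gamma,U)\le\varepsilon\theta\sqrt{\eta k}/4$, then $\Gamma U$ meets $\mathcal Z(C\ln(e/\varepsilon),\eta,\theta)$ with probability at least $1-\varepsilon$.*

**Proof:** Let $t^{(i)}$ be the first minimizer after row $i$ is deleted. If $|z_i|>R$, row $i$ contributes the largest possible amount at $\hat t$, and hence $\hat t=t^{(i)}$. Therefore $|z_i|\le\max(R,|\langle X_i,t^{(i)}\rangle|)$, where $t^{(i)}$ is independent of $X_i$. This proves (i).

For (ii), pass to a fine finite net of $U$ and take $R=1$. Then $\mathbb E\sum_ie^{c|z_i|}\le Ck$ and $\mathbb EN_1(z)\le\varepsilon\theta\sqrt{\eta k}/2$. Apply Markov's inequality to both. $\square$

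The next proof adapts the dissection of [OT], with $D_q$ in place of the coordinate vectors. The polynomial approximation in the replacement step follows [MoS].

**Lemma 4.2** *If $U\subset2B_2^n$, $|U|\le e^{Hk}$ and $k\ge C(\varepsilon,H)\ln n$, then $|\sigma(\Gamma,U)-\sigma(\mathbf G,U)|\le C\varepsilon\sqrt k$.*

**Proof:** Fix $R$ with $Ce^{-cR}\le\varepsilon$. By Lemma 4.1 we may pass freely between $N_R$ and $|\cdot|$. The parameters $q$ and $\delta$ will depend only on $\varepsilon$ and $H$.

By Lemma 3.2 and Sudakov's inequality, $D_q$ has a $\delta$-net of size $n^{C(q,\delta)}$. Given $t\in U$, start with $F=\{0\}$. As long as some net point $w$ has $|\langle P_{F^\perp}t,w\rangle|>\delta$, add $w$ to $F$. Each step lowers $|P_{F^\perp}t|^2$ by at least $\delta^2/C(q)$, so there are at most $C(q,\delta)$ steps.

Now move $P_Ft$ to a point of an $(\varepsilon/n)$-net of $F\cap2B_2^n$. This changes $\sigma$ by at most $\varepsilon\sqrt k$. We may therefore assume that $U$ is a union of $n^{C(q,\delta,\varepsilon)}$ classes, in each of which
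$$t=t_0+t',\qquad t_0\text{ is fixed},\qquad t'\perp t_0,\qquad h_{D_q}(t')\le3\delta .$$
By (2), with probability at least $1-\varepsilon/R$, the minimum of $N_R(\Gamma t)^2$ over every class is within $\varepsilon^2k$ of its mean. The same holds for $\mathbf G$. So it suffices to treat one class.

Compare the processes $\xi(t)=\langle X,t\rangle$ and $\xi'(t)=\langle X,t_0\rangle+\langle G,t'\rangle$. They have the same covariance, and their joint cumulants of orders $3,\dots,q$ differ by at most $C(q)\delta$. Let $\phi(u)=\min(u^2,R^2)$ and $\beta=H/\varepsilon^2$. Up to $\varepsilon^2k$, the minimum of $\sum_i\phi(\xi_i(t))$ equals
$$-\frac1\beta\ln\sum_t\exp\Big(-\beta\sum_i\phi(\xi_i(t))\Big).$$

Replace $\xi_i$ by $\xi_i'$ one index at a time. Given the other rows, the part that depends on row $i$ is $-\beta^{-1}\ln\sum_tp_te^{-\beta\phi(\xi_i(t))}$, where $p$ is a fixed probability vector. Approximate $\ln$ uniformly on $[e^{-\beta R^2},1]$ by a polynomial of degree $N$. One replacement then changes the expectation by at most
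$$\varepsilon^2+C(\varepsilon,H)\max_{j\le N,\ t_1,\dots,t_j}\Big|\mathbb E\prod_{a\le j}e^{-\beta\phi(\xi(t_a))}-\mathbb E\prod_{a\le j}e^{-\beta\phi(\xi'(t_a))}\Big|.$$
The random vectors here have dimension at most $N$ and uniformly exponential tails. Such laws form a relatively compact family and are determined by their cumulants. Hence the last expression is at most $2\varepsilon^2$ if $q$ is large and then $\delta$ is small.

Thus $\sigma(\Gamma,U)$ is within $C\varepsilon\sqrt k$ of $\mathbb E\min_t|\Gamma t_0+\mathbf Gt'|$. By rotation invariance, this depends on $\Gamma t_0$ only through its length, and $\mathbb E\big||\Gamma t_0|-\sqrt k|t_0|\big|\le C$. The vector $\mathbf Gt_0$ satisfies the same estimate and is also independent of all the $\mathbf Gt'$. The lemma follows. $\square$

**Theorem 4.3** *If $U$ is $(2,k)$-small and $k\ge C(\varepsilon)\ln n$, then $|\sigma(\Gamma,U)-\sigma(\mathbf G,U)|\le\varepsilon\sqrt k$.*

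**Proof:** We may assume that $U$ is finite, and it suffices to obtain the bound $C\varepsilon\sqrt k$. Fix $R$ as before and put
$$\tau=\varepsilon^2/R,\qquad \mathcal Y=\{y\in\mathbb R^k:\|y\|_\infty\le2R/(\varepsilon^2\sqrt k)\}.$$
Apply Lemma 2.1 to $U$ with a small $\delta$. Write $w_S=\ell_*(S)$, $\psi_S(y)=h_{S-c_S}(\Gamma^Ty+G)$ and
$$\Delta=\sup_{y\in\mathcal Y}\max_S\big|\psi_S(y)-w_S\sqrt{1+|y|^2}\big|.$$

For fixed $y$, Proposition 3.3 with the seminorm $h_{U-U}$ bounds the expected maximum over $S$ by $C(\varepsilon)\delta\sqrt k$, provided $k/\ln n$ is large. This maximum is $\delta|y_i|$-Lipschitz in $X_i$ and $\delta$-Lipschitz in $G$. Apply (2) and Gaussian concentration on a grid in $\mathcal Y$ of mesh $\delta/\sqrt k$, and bound the discretization error by Corollary 3.4. This gives $\mathbb E\Delta\le C(\varepsilon)\delta\ln(1/\delta)\sqrt k$. Choose $\delta$ so that $\mathbb E\Delta\le\tau^2\sqrt k$.

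Sort the cells into $O(1/\varepsilon)$ groups $g$, in each of which $w_S$ is within $\varepsilon\sqrt k$ of a number $w_g$. Let $U_g$ be the set of centers $c_S$ in group $g$. We claim that
$$\Big|\sigma(\Gamma,U)-\min_g\big(\sigma(\Gamma,U_g)-w_g\big)_+\Big|\le C\varepsilon\sqrt k.\tag{6}$$
This applies also to $\mathbf G$, with the same cells, so Lemma 4.2 will finish the proof.

Fix a cell $S$ and put $z=\Gamma c_S$. Suppose that $|\bar z|\ge\varepsilon\sqrt k$, and let $e=\bar z/|\bar z|$. Then $\langle e,z\rangle\ge|\bar z|$. Evaluating $\psi_S$ at $-e/\varepsilon\in\mathcal Y$, we get for all $t\in S$
$$|\Gamma t|\ge N_R(z)-(1+\varepsilon)w_S-\varepsilon\Delta-\varepsilon h_{U-U}(G).$$
If $|\bar z|<\varepsilon\sqrt k$, this holds trivially with an extra loss of $\varepsilon\sqrt k$. The minima of $N_R$ over the groups have bounded variance. The lower bound in (6) now follows from Lemma 4.1.

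For the upper bound, fix $g$ and let $c_S$ be the first minimizer of $N_R(\Gamma c)$ on $U_g$. If $|\bar z|<\varepsilon\sqrt k$ or $w_S=0$, take $t=c_S$. Otherwise put
$$\lambda=\min(|\bar z|/w_S,\,1-\varepsilon),\qquad y=-\lambda e/\sqrt{1-\lambda^2},$$
and let $t\in S$ attain $\psi_S(y)$. For $u\in\{\pm\tau/\sqrt k\}^k$,
$$\langle u,\Gamma(t-c_S)\rangle\le\psi_S(y+u)-\psi_S(y)\le-\lambda w_S\langle u,e\rangle+w_S\tau^2/2+2\Delta .$$
So $v=\Gamma(t-c_S)+\lambda w_Se$ satisfies $\|v\|_1\le\tau k+2\sqrt k\Delta/\tau$, and
$$N_R(\Gamma t)\le(|\bar z|-w_S)_++\varepsilon w_S+|z-\bar z|+\sqrt{R\|v\|_1}.$$
Take expectations and apply Lemma 4.1(i) to $U_g$ and to $U$. $\square$

## 5 Exact zeros

In this section $K\subset B_2^n$ is compact and convex, and $h(y)=h_K(\Gamma^Ty)$ is the support function of $\Gamma K$. We first deal with the largest coordinates of $y$. The iterated logarithm in Theorem A comes from this step.

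**Lemma 5.1** *For every $\gamma>0$ there is $\eta>0$ with the following property. If $\sqrt k\le\ell_*(K)\le2\sqrt k$ and $k\ge C(\gamma)\ln n\,(\ln\ln n)^2$, then with probability at least $1-\gamma$, for all $y$, $M$, $\theta$ and all $z\in\mathcal Z(M,\eta,\theta)$,*
$$|\langle z,y\rangle|\le M\gamma\,h(y)_++(M\gamma+\theta)\|y\|_1 .$$

**Proof:** Put $\|y\|_\#=\sum_j\Lambda_jy_j^*$. We show that with probability at least $1-\gamma$, for all $y$ and all powers of two $s\le k$,
$$\sum_{j\le s}y_j^*\le C\sqrt{\frac{\max(s,\ln n)}k}\,\big(h(y)+C(\gamma)\|y\|_\#\big).\tag{7}$$

Let $\|y\|_\#=1$. Keep the $s$ largest coordinates of $y$, round them towards zero to multiples of $1/k$, and call the result $y'$. Let $I_b$ be the set of coordinates with ranks in $(2^{b-1},2^b]$, for $0\le b\le\log_2s$. Choose a sign $\varsigma$ that carries at least half of $\|y'\|_1$.

Let $m_b$ be the number of coordinates in the blocks after $I_b$. Let $B_b$ be the sum of $|y_i'|$ over those of them that have sign $\varsigma$. For $b\ge-1$, using new copies $X_i'$, put
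$$F_b(x)=\mathbb Eh_K\Big(x+\varsigma\frac{B_b}{m_b}\sum_{i\le m_b}X_i'\Big),$$
with $F_b=h_K$ for the last block. By Jensen's inequality, dropping centered summands and averaging coefficients over permutations can only decrease such an expectation. Hence
$$\mathbb EF_b(x+\Gamma^Ty'_{I_b})\ge F_{b-1}(x).$$

Since $\|y'\|_1\le1$, there are at most $\exp(C2^b\Lambda_{2^b})$ possibilities for $I_b$, for $y'$ on $I_0\cup\dots\cup I_b$, and for $(s,\varsigma,B_b)$. Apply (2) conditionally on the earlier blocks and take a union bound. With $x_b=\Gamma^Ty'_{I_0\cup\dots\cup I_b}$ and $x_{-1}=0$, we get simultaneously in all cases
$$F_b(x_b)\ge F_{b-1}(x_{b-1})-C(\gamma)2^b\Lambda_{2^b}\|y_{I_b}\|_\infty .$$
These errors sum to at most $C(\gamma)\|y\|_\#$. Averaging once more, over $\max(s,m_0)$ copies, and using Corollary 3.4, we obtain
$$h(y')\ge F_{-1}(0)-C(\gamma)\ge\frac{\|y'\|_1\sqrt k}{4\sqrt{\max(s,m_0)}}-C(\gamma).$$

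Let $t\in K$ attain $h(y')$. For fixed $y'$ and a fixed set of $s$ rows, $t$ is independent of the other rows. Apply (3) to the vector $v$ that those rows produce from $t$, with the same union bound. The other coordinates of $y$ then contribute to $\langle y,\Gamma t\rangle$ at most
$$y_s^*\sum_{j\le s}v_j^*+\sum_{j>s}y_j^*v_j^*\le C(\gamma)$$
in absolute value. Rounding contributes at most $k^{-1}\sup_K\|\Gamma t\|_1\le C(\gamma)$, by Corollary 3.4 and Markov's inequality. Since $\|y'\|_1\ge\sum_{j\le s}y_j^*-s/k$, this proves (7).

Let $\Sigma=\sum_{j\le\eta k}\Lambda_jy_j^*$, where $\eta k\ge\ln n$. Summation by parts in (7) gives
$$\Sigma\le C\Big(\sqrt\eta\ln\frac e\eta+\ln\ln n\sqrt{\frac{\ln n}k}\Big)\Big(h(y)_++C(\gamma)\Sigma+C(\gamma)\ln\frac e\eta\,\|y\|_1\Big).$$
Choose $\eta$ small, and then the constant in the condition on $k$ large. We get $\Sigma\le\gamma(h(y)_++\|y\|_1)$. Finally, $|\langle z,y\rangle|\le M\Sigma+\theta\|y\|_1$. $\square$

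**Proposition 5.2** *For $\varepsilon\in(0,1)$ and $M\ge1$ there are $\eta,\theta>0$ with the following property. If*
$$\sqrt{(1+\varepsilon)k}\le\ell_*(K)\le2\sqrt k\quad\text{and}\quad k\ge C(\varepsilon,M)\ln n\,(\ln\ln n)^2,$$
*then $\Gamma K\supset\mathcal Z(M,\eta,\theta)$ with probability at least $1-\varepsilon$.*

**Proof:** Let $\theta_0=c\varepsilon^3$, and let $\pi$ be the probability that $h(y)\le\theta_0$ for some $y$ with $\|y\|_1=1$. It suffices to show that $\pi\le\varepsilon/2$. Indeed, off this event Lemma 5.1, with $M\gamma=\theta_0/4$ and $\theta=\theta_0/2$, gives $\langle z,y\rangle\le h(y)$ for all $y$.

Take $k'=\lceil(1+\varepsilon/2)k\rceil$ rows and put
$$\mathcal B=\{y\in\mathbb R^{k'}:\ \|y\|_1\le1,\ h_K(\Gamma_{k'}^Ty)\le\theta_0\}.$$
Let $g$ be independent and uniform on $[-\sqrt3,\sqrt3]^{k'}$. We estimate $\mathbb Eh_{\mathcal B}(g)$ from both sides.

Consider the rows $(X_i,g_i)$ and the set $U=K\times\{-\varepsilon/20\}$. By (4) and concentration, a Gaussian matrix with $k'$ rows vanishes somewhere on $U$ with probability at least $1/2$. So $\sigma(\mathbf G_{k'},U)\le C$.

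Put $M_1=C\ln(e/\theta_0)$, and take $\eta_1$ from Lemma 5.1 with $\gamma=\theta_0/M_1$. By Theorem 4.3 and Lemma 4.1(ii), with probability at least $1-\theta_0$ some $t\in K$ has $\Gamma_{k'}t-\varepsilon g/20\in\mathcal Z(M_1,\eta_1,\theta_0)$. Lemma 5.1 then gives $\varepsilon\langle g,y\rangle/20\le4\theta_0$ on $\mathcal B$. Since $h_{\mathcal B}(g)\le\sqrt3$ always,
$$\mathbb Eh_{\mathcal B}(g)\le C\theta_0/\varepsilon .$$

For the lower bound, delete each row independently with probability $p=\varepsilon/8$, and let $\xi_i$ be the indicator of deletion. With probability at least $1/2$, at least $k$ rows remain. So with probability at least $\pi/2$, some $y\in\mathcal B$ with $\|y\|_1=1$ vanishes on all deleted rows. As $0\in\mathcal B$, symmetrization and contraction yield
$$\frac{p\pi}2\le\mathbb E\sup_{y\in\mathcal B}\sum_i(p-\xi_i)|y_i|\le C\,\mathbb Eh_{\mathcal B}(g).$$
Hence $\pi\le C\theta_0/\varepsilon^2\le\varepsilon/2$. $\square$

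## 6 Kernels of small dimension

Let $F_m=\ker\Gamma_{n-m}$, which has dimension $m$ almost surely. Given $F_m$, the projections of the later rows onto $F_m$ are independent, isotropic and log-concave.

The first lemma is a second moment estimate for the Radon transform, in the spirit of [KR]. Its error is summable over the rows.

**Lemma 6.1** *The law of a Haar distributed $d$-dimensional subspace of $F_m$ is within $C(d)m^{-1/4}$, in total variation, of the Haar measure on the $d$-dimensional subspaces of $\mathbb R^n$.*

**Proof:** Let $Y$ be isotropic and log-concave in $\mathbb R^j$, with $j$ large in terms of $d$, and let $\hat Y=Y/|Y|$. We show that a Haar $d$-dimensional subspace of $Y^\perp$ is within $C(d)j^{-5/4}$ of Haar. The lemma follows by applying this to the step from $F_j$ to $F_{j-1}$ and summing over $j>m$.

The density $\rho(E)$ of this subspace is the average of the density of $\hat Y$ over the sphere of $E^\perp$. For Haar $E$, two independent uniform points $a,b$ of that sphere have joint density proportional to $(1-\langle a,b\rangle^2)^{-d/2}$. Therefore
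$$\int\rho^2=\frac{\mathbb E(1-u)^{-d/2}}{\mathbb E(1-u_0)^{-d/2}},\qquad u=\langle\hat Y,\hat Y'\rangle^2,$$
where $Y'$ is an independent copy of $Y$ and $u_0$ is the Gaussian version of $u$.

Outside an event of probability $Ce^{-c\sqrt j}$, we have $u\le1/2$ and $|Y|^2,|Y'|^2\in[j/2,2j]$. This event is negligible because $\mathbb E(1-u)^{-d}\le C(d)j^d$. To see the last bound, write $1-u=|P_{Y^\perp}Y'|^2/|Y'|^2$ and use that $(4d+1)$-dimensional marginals of $Y'$ have densities bounded by $C(d)$.

By (1), $\operatorname{Var}|Y|^2\le Cj$ and $\|\langle BY,Y\rangle\|_{L_2}\le C$ for traceless $B$ with $|B|=1$. So
$$\mathbb E\langle B\hat Y,\hat Y\rangle=\mathbb E\langle BY,Y\rangle(|Y|^{-2}-j^{-1})=O(j^{-3/2}),$$
and hence $\mathbb Eu=|\mathbb E\hat Y\otimes\hat Y|^2=j^{-1}+O(j^{-3})$.

By Lemma 3.1, $\mathbb E\langle Y,Y'\rangle^4=|\mathbb EG^{\otimes4}+\kappa_4|^2=3j^2+O(j^{3/2})$. Thus $\mathbb Eu^2=3j^{-2}+O(j^{-5/2})$. Also $\mathbb Eu^3=O(j^{-3})$. The same expansions hold for $u_0$, so Taylor's formula gives $\int(\rho-1)^2\le C(d)j^{-5/2}$. $\square$

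We need the following consequence of [ALPT, Theorem 3.2] and (1). Let $A$ have at most $J$ independent isotropic log-concave rows in $\mathbb R^J$, and let $A_I$ consist of the rows in $I$. For $\sqrt J\le s\le J$,
$$\max_{|I|\le s}\|J^{-1}A_IA_I^T-\mathrm{Id}\|_{op}\le C(s/J)^{1/3}\tag{8}$$
with probability at least $1-C\exp(-J^c)$, and hence also in expectation.

**Lemma 6.2** *Let $J^{-1/100}\le\alpha\le c$, and let $A$ as above have $r\le\alpha J$ identically distributed rows. If $V\subset B_2^J$ is symmetric and $\ell_*(V)\le\alpha^{20}\sqrt J$, then*
$$\mathbb E\sup_{v\in V}\big||P_{\ker A}v|^2-(1-r/J)|v|^2\big|\le C\alpha^{4/3}.$$

**Proof:** We have $|v|^2-|P_{\ker A}v|^2=\langle(AA^T)^{-1}Av,Av\rangle$. By (8), it suffices to show that $\sup_V\big||Av|^2-r|v|^2\big|\le C\alpha^2J$ with probability at least $1-C\alpha^2$.

Let $X_i$ be the rows. Symmetrization, contraction and Corollary 3.4 give, for every $1$-Lipschitz $\phi$,
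$$\mathbb E\sup_V\Big|\sum_i\big(\phi(\langle X_i,v\rangle)-\mathbb E\phi(\langle X,v\rangle)\big)\Big|\le C\alpha^{20}J.$$
Apply this to multiples of $\min(u^2,\alpha^{-2})$ and of a cutoff at $|u|=1/\alpha$. With probability at least $1-C\alpha^2$, the truncated sums of squares have the required accuracy, and every $Av$ has at most $s=\lceil\alpha^{18}J\rceil$ coordinates larger than $1/\alpha$ in modulus. It remains to bound $|A_Iv|$ for $|I|\le s$.

Put $\lambda=\alpha^{-2}$ and $Z=\mathbb E[X\mid X+\lambda G]$. Let $B$ have the corresponding independent rows $Z_i$. Since $X-Z=\lambda(\mathbb E[G\mid X+\lambda G]-G)$, the inequalities of Jensen and Chevet give
$$\mathbb E\sup_{v\in V,\,|I|\le s}|(A-B)_Iv|\le C\lambda\big(\ell_*(V)+\sqrt{s\ln(eJ/s)}\big)\le C\alpha^6\sqrt J .$$

For a unit vector $a$, let $f(x)=\mathbb E[\langle Z,a\rangle\mid X=x]$. Gaussian integration by parts gives $\mathbb E|\nabla f|^2\le\lambda^{-2}\mathbb E\langle Z,a\rangle^2$. As $\mathbb E\langle Z,a\rangle^2=\mathbb E\langle X,a\rangle f(X)$, inequality (1) yields $\mathbb E|Z|^2\le CJ/\lambda^2$.

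By the Brascamp–Lieb inequality, $Z$ is a $1$-Lipschitz function of $X+\lambda G$. Hence
$$\mathbb E\max_i|Z_i|^2\le C(J/\lambda^2+\lambda^2\ln^2J)\le C\alpha^4J.$$
The off-diagonal part of $BB^T$ is a conditional expectation of the off-diagonal part of $AA^T$. So (8) gives $\mathbb E\max_{|I|\le s}\|B_I\|_{op}^2\le C\alpha^4J$. Markov's inequality completes the proof. $\square$

Put $Q_m=\sqrt{n/m}\,P_{F_m}$.

**Proposition 6.3** *Let $V$ be symmetric and $(M,d)$-small, and let $\Psi$ be $1$-Lipschitz with respect to $h_V$. If $d\ge C(\delta,M)$ and $C(\delta,M)d\le m\le n$, then with probability at least $1-\delta$,*
$$\sup_{v\in V}\big||Q_mv|-|v|\big|\le\delta,\qquad|\mathbb E_G\Psi(Q_mG)-\mathbb E\Psi(G)|\le\delta\sqrt d .$$

**Proof:** By scaling, assume $M=1$. Use Lemma 6.1 for lines. For each $J$, we can couple $Q_JG$ with a standard Gaussian vector $G'$ so that
$$Q_JG=aG'\ \text{ for a scalar }a\text{ with }|a-1|\le J^{-1/4},\tag{9}$$
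with probability at least $1-CJ^{-1/4}$. The median and the mean of a Gaussian seminorm are comparable. Hence
$$\mathbb P(\ell_*(Q_JV)>u)\le CJ^{-1/4}+C\sqrt d/u.\tag{10}$$

Fix a small $\alpha_0$ and put $\alpha_i=\alpha_02^{-i/100}$. Descend from dimension $n$ to dimension $m$. Cross the range $2^im<J\le2^{i+1}m$ in at most $C/\alpha_i$ blocks, each of at most $\alpha_iJ$ rows.

Apply (10) at the top of each range, and note that $\ell_*(P_{F_J}V)$ increases with $J$. Except with probability $Cm^{-1/4}+C\alpha_0^{-20}\sqrt{d/m}$, we have $\ell_*(Q_JV)\le\alpha_i^{20}\sqrt J$ throughout.

As long as this bound holds and $Q_JV\subset2B_2^n$, Lemma 6.2 applies to the next block. That block changes the numbers $|Q_Jv|^2$ uniformly by an amount of conditional mean at most $C\alpha_i^{4/3}$. The total has mean at most $C\alpha_0^{1/3}$. If the total is at most $\delta^2$, the inclusion $Q_JV\subset2B_2^n$ never fails. This proves the first assertion.

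For the second, (9) and Gaussian concentration show that $\Psi(Q_mG)$ is within $\delta\sqrt d/2$ of $\mathbb E\Psi(G)$ with probability at least $1-\delta/10$. On the first event, its conditional variance given $Q_m$ is at most $4$. $\square$

**Proof of Theorem B:** Fix $q$. Apply Proposition 6.3 to $D_q$, which is $(C(q),\lceil\ln n\rceil)$-small, in dimension $\lceil\sqrt n\rceil$. It follows that for every fixed $m$, $\sup_{w\in D_q}|P_{F_m}w|\to0$ in probability.

So all cumulants of order at least $3$ of the marginal of $\mu$ on $F_m$ tend to $0$ in probability. That marginal therefore converges weakly to the standard Gaussian measure. For log-concave laws in a fixed dimension, weak convergence to a law with a density implies convergence in total variation [CS].

Thus, at a cost $o(1)$, we may replace the projections of the last $m-d$ rows by Gaussian vectors. The kernel then becomes a Haar subspace of $F_m$. By Lemma 6.1, the upper limit of the distance to Haar is at most $C(d)m^{-1/4}$. Let $m\to\infty$. $\square$

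The row space of $W=\mathbf G_dQ_m$ is a Haar $d$-dimensional subspace of $F_m$. The next lemma compares $W$ with $\mathbf G_d$ when $d$ is large.

**Lemma 6.4** *Let $K_j,L_j$, $j\le e^{Md}$, be non-empty subsets of an $(M,d)$-small set $V$, and put*
$$\Xi(W)=\max_j\max_{|y|=1}\big(h_{K_j}(W^Ty)-h_{L_j}(W^Ty)\big).$$
*If $d\ge C(\varepsilon,M)$ and $m\ge C(\varepsilon,M)d$, then each of $\Xi(\mathbf G_d)$ and $\Xi(\mathbf G_dQ_m)$ is within $\varepsilon\sqrt d$ of $\mathbb E\,\Xi(\mathbf G_d)$ with probability at least $1-\varepsilon$.*

**Proof:** We may assume $0\in V$. Apply Lemma 2.1 to all the $K_j$ and $L_j$, with $k=d$ and a small $\delta$. Condition on $Q=Q_m$ satisfying Proposition 6.3 on $V-V$, for both $\Psi$ and $h_{V-V}$, with accuracy $\delta'\le\delta$. The argument below applies equally to $Q=\mathrm{Id}$. Put $W=\mathbf G_dQ$.

By Chevet's inequality, restricting $y$ to a $\delta$-net changes $\Xi$ by at most $CM\delta\sqrt d$ in mean. The function $\Psi\circ Q$ is $2\delta$-Lipschitz and has Gaussian mean at most $2\delta\sqrt d$. So the maximum of $\Psi(W^Ty)$ over the net has mean at most $C\delta\sqrt{d\ln(3/\delta)}$. Up to these errors, $\Xi(W)$ equals
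$$\max_{j,\,y,\,S\subset K_j}\ \min_{S'\subset L_j}\big(\langle y,W(c_S-c_{S'})\rangle+\ell_*(S)-\ell_*(S')\big).$$

This is a max–min of $e^{C(\delta,M)d}$ Gaussian variables. Their covariances change by at most $CM\delta'$ when $Q$ is replaced by $\mathrm{Id}$. As in [Ch], replace max and min by their log-sum-exp versions with parameter $\beta$. This costs $C(\delta,M)d/\beta$, and the entries of the resulting Hessian have absolute sum at most $C\beta$.

Gaussian interpolation, with the best $\beta$, shows that the two expectations differ by at most $C(\delta,M)\sqrt{\delta'd}$. Choose $\delta$ and then $\delta'$ small. Finally, the conditional variance of $\Xi$ is at most $CM^2$. $\square$

## 7 Gelfand widths

For random subspaces, write $E\prec_\varepsilon E'$ if for all $T$, $\|\cdot\|$ and $a>0$,
$$\mathbb P(\operatorname{rad}E\ge a)\ge\varepsilon\quad\Longrightarrow\quad\mathbb P(\operatorname{rad}E'\ge(1-\varepsilon)a)\ge1-\varepsilon .$$

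**Proposition 7.1** *Let $\Gamma$ and $\Gamma'$ come from any two isotropic log-concave measures. If $k\ge C(\varepsilon)\ln n\,(\ln\ln n)^2$ and $(1+\varepsilon)k\le k'<n$, then $\ker\Gamma'_{k'}\prec_\varepsilon\ker\Gamma_k$.*

**Proof:** We may take $k'=\lceil(1+\varepsilon)k\rceil$. Rescale $T$ and $a$ so that $K=T\cap B_2^n$ has $\ell_*(K)=\sqrt{(1+\varepsilon/2)k}$. Let $b=\max_K\|t\|$. Choose $x\in K$ and a functional $f$ of dual norm $1$ with $f(x)=b$.

Put $K'=\{t\in K:f(t)\ge0\}$. Since $K=K'\cup(-K')$, Gaussian concentration gives $\ell_*(K')\ge\ell_*(K)-2$. By (3) and Proposition 5.2, there is $\beta=\beta(\varepsilon)\in(0,1)$ such that $-\beta\Gamma x\in\Gamma K'$ with probability at least $1-\varepsilon$. On that event $\operatorname{rad}\ker\Gamma\ge\beta b/2$. So we may assume $b\le2a/\beta$.

By (4), Theorem 4.3 and concentration, $\ker\Gamma'_{k'}$ misses $K\cap S^{n-1}$ with probability at least $1-\varepsilon/2$. In that case $T\cap\ker\Gamma'_{k'}\subset K$. Hence $\ker\Gamma'_{k'}$ meets
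$$U=\{t\in K:\|t\|\ge a\}$$
with probability at least $\varepsilon/2$. By the variance bound, $\sigma(\Gamma'_k,U)\le C(\varepsilon)$. By Theorem 4.3, $\sigma(\Gamma_k,U)/\sqrt k$ is then as small as we wish.

Let $\delta=\varepsilon\beta/4$. Apply Proposition 5.2 with $M=C\ln(2e/\varepsilon)/\delta$, and then Lemma 4.1(ii). With probability at least $1-\varepsilon$, there are $t\in U$ and $t'\in K$ with $\Gamma t=\delta\Gamma t'$. The vector $(t-\delta t')/(1+\delta)$ lies in $T\cap\ker\Gamma$. Its norm is at least $(a-\delta b)/(1+\delta)\ge(1-\varepsilon)a$. $\square$

Let $\mathcal H_d$ and $\mathcal H_d^m$ be Haar $d$-dimensional subspaces of $\mathbb R^n$ and of $F_m$, respectively.

**Proposition 7.2** *If $d\ge C(\varepsilon)$, $C(\varepsilon)d\le m\le n$ and $(1+\varepsilon)d\le d'\le m$, then $\mathcal H_d\prec_\varepsilon\mathcal H^m_{d'}$ and $\mathcal H^m_d\prec_\varepsilon\mathcal H_{d'}$.*

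**Proof:** Take $d'=\lceil(1+\varepsilon)d\rceil$. Let $K$ be the dual ball of $\|\cdot\|$. The row space of a matrix $W$ has radius at most $a$ exactly when $WK\subset aWT^\circ$.

Let $W$ have $d$ rows and $W'$ have $d'$ rows, each of the form $\mathbf G$ or $\mathbf GQ_m$. It suffices to prove that, for symmetric convex bodies $K$ and $L$,
$$\mathbb P(W'K\subset W'L)\ge\varepsilon\quad\Longrightarrow\quad\mathbb P(WK\subset(1+\varepsilon)WL)>1-\varepsilon .$$

Put $\delta=\varepsilon/10$ and $L_0=L+\delta K$. Rescale both bodies so that $V=L_0\cap B_2^n$ has $\ell_*(V)=\sqrt{(1+\varepsilon/2)d}$. By Proposition 6.3 and (4), each of
$$L_0\cap\ker W'\subset V,\qquad WV\supset c\varepsilon\sqrt d\,B_2^d\tag{11}$$
holds with probability at least $1-\varepsilon/4$. In particular, there is a fixed subspace $E_0$ of codimension $d'$ with $L_0\cap E_0\subset V$.

Since $K\subset L_0/\delta$, a volume estimate in $\mathbb R^n/E_0$ gives at most $(3/\delta^2)^{d'}$ points $x_j\in K$ with $K\subset\bigcup_j(x_j+\delta L_0+E_0)$. For $j\ge1$ define
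$$K_j=(K+\delta L_0-x_j)\cap\tfrac3\delta V,\qquad L_j=((1+\delta)L_0-x_j)\cap\tfrac6\delta V .$$
The $E_0$-component in the covering lies in $\frac3\delta(L_0\cap E_0)$. Therefore $K\subset\bigcup_j(x_j+\delta L_0+K_j)$.

Suppose that $W'K\subset W'L$ and that the first inclusion in (11) holds. For $v\in K_j$ there is $w\in(1+\delta)L_0$ with $x_j+v-w\in\ker W'$. This vector belongs to $\frac3\delta L_0$, and hence to $\frac3\delta V$. So $w-x_j\in L_j$, and $W'K_j\subset W'L_j$ for all $j$. Thus $\Xi\le0$ for the first $d$ rows of $W'$, with probability at least $\varepsilon/2$.

Apply Lemma 6.4 with a small enough parameter. With probability at least $1-\varepsilon/4$, we get $\Xi(W)\le c\varepsilon\delta\sqrt d$. By (11), this gives $WK_j\subset W(L_j+\delta V)$ for all $j$. Therefore
$$WK\subset(1+3\delta)(WL+\delta WK).$$
Comparing support functions gives $WK\subset(1+\varepsilon)WL$. $\square$

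**Proof of Theorem A:** Let $d=n-k$. By the definition of a median, it suffices to show that
$$\mathcal H_{d-l}\prec_{\varepsilon/4}\ker\Gamma\prec_{\varepsilon/4}\mathcal H_{d+l}.$$
Put $\varepsilon'=\varepsilon/50$, and let $N=N(\varepsilon)$ be a large integer.

If $Nd>n$, then $l\ge\varepsilon k/(2N)$. Both relations follow from Proposition 7.1, with one of the two matrices Gaussian.

Otherwise let $m=Nd$ and $l'=\lfloor l/2\rfloor$, and consider the chain
$$\mathcal H_{d-l}\ \prec\ \mathcal H^m_{d-l'}\ \prec\ \ker\Gamma\ \prec\ \mathcal H^m_{d+l'}\ \prec\ \mathcal H_{d+l},$$
with parameter $\varepsilon'$. The two outer relations are Proposition 7.2. The two inner ones hold conditionally on $F_m$, by Proposition 7.1 applied inside $F_m$. By Markov's inequality for the conditional probabilities, each half of the chain composes with parameter $3\varepsilon'$.

It remains to show that the range is optimal. Suppose that $k\to\infty$ and $k=o(\ln n\,(\ln\ln n)^2)$. Let $X$ have independent coordinates, the first two-sided exponential and the others uniform on $[-\sqrt3,\sqrt3]$. Put
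$$T=[-e_1,e_1]+K,\qquad K=\lambda\big(B_1^{n-1}\cap n^{-1/4}B_2^{n-1}\big)\subset e_1^\perp,\qquad\lambda=C\sqrt{k/\ln n}.$$
The radius of $K$ tends to $0$, while $\ell_*(K)\ge4\sqrt k$ by [GLMP, Theorem 5.1]. By (4), $\mathbf G_{2k}e_1\in\mathbf G_{2k}K$ with probability tending to $1$. So $cr_{2k}\ge1$ for the Euclidean norm.

On the other hand, every $t\in T\cap\ker\Gamma$ satisfies $|t_1|\max_i|\langle X_i,e_1\rangle|\le\sqrt3\lambda$. The maximum is of order $\ln k$, and $\lambda=o(\ln k)$. Hence $\operatorname{rad}\ker\Gamma\to0$ in probability. $\square$

**Remark 7.3** Log-concavity was used in Sections 3–5 and in Proposition 7.1 only through (1). For $k\le n/2$, Theorem A therefore holds for every isotropic measure satisfying a Poincaré inequality, with $C(\varepsilon)$ depending also on the Poincaré constant.

**Remark 7.4** Apply Theorem A to a norm and the Euclidean norm, in both orders. It transfers Dvoretzky's theorem to $\ker\Gamma$ in every dimension $d\ge C(\varepsilon)$. The dimension and the distortion differ from those of Haar subspaces by factors $1+O(\varepsilon)$.

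## 8 The approximate reconstruction problem

Suppose that $t_0\in T$ is unknown, that $\Gamma t_0$ is observed, and that one outputs any $\hat t\in T$ with $\Gamma\hat t=\Gamma t_0$. Since $T-T=2T$, the worst-case error is
$$\operatorname{err}(\Gamma)=\sup\{\|\hat t-t_0\|:\ \hat t,t_0\in T,\ \Gamma\hat t=\Gamma t_0\}=2\operatorname{rad}\ker\Gamma .$$
No rule has worst-case error below $\operatorname{rad}\ker\Gamma$, because $t$ and $-t$ give the same data when $t\in\ker\Gamma$. Theorem A thus gives the following.

**Corollary 8.1** *Under the assumptions of Theorem A, with probability at least $1-\varepsilon$,*
$$2(1-\varepsilon)\,cr_{k+l}\le\operatorname{err}(\Gamma)\le2(1+\varepsilon)\,cr_{k-l},$$
*and every reconstruction rule has worst-case error at least $(1-\varepsilon)\,cr_{k+l}$.*
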